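\documentclass{article}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{tikz}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hallucinated Minimizers Can Be Found One Radius at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) can come to rest at points where the gradient of the loss is not zero.
Park, Jang, Ryu, and Yang proved that such \emph{hallucinated minimizers} exist for a whole interval of perturbation radii whenever a $C^1$ loss has a global minimizer and an isolated local maximizer.
We give a two-paragraph proof of their theorem: fix the radius first, and maximize the loss near the maximizer among the points at least that far from the minimizer.
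The proof needs only the extreme value theorem and a first-derivative test.
It uses no level-set topology, no implicit function theorem, and no continuous dependence on a parameter.
It also covers local minimizers at no extra cost, and a short addition proves their theorem on local maximizer sets with real-analyticity weakened to $C^1$.
\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM) is a training method designed to favor flat minima~\citep{foret2021}.
Given a loss $f\colon\mathbb{R}^d\to\mathbb{R}$ and a radius $\rho>0$, it assigns to each $x$ with $\nabla f(x)\neq0$ a perturbed point and a surrogate loss,
\[
x^+:=x+\rho\,u(x),
\qquad
f^{\mathrm{SAM}}(x):=f(x^+),
\qquad\text{where }
u(x):=\frac{\nabla f(x)}{\|\nabla f(x)\|},
\]
and it iterates $x_{k+1}=x_k-\eta_k\nabla f(x_k^+)$.

\paragraph{Hallucinated minimizers.}
If $x^+$ lands on a minimizer of $f$, the iteration stops at $x$ although $x$ is not stationary.
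The main theorem of \citet[Theorem~2.2]{park2025} says that little is needed for this to happen.
A global minimizer $x_\star$ and an isolated local maximizer $x^\bullet$ force such points to exist for a nontrivial interval of radii, some of which are at least $\|x^\bullet-x_\star\|$.

\paragraph{Where the work lies in the known proof.}
Park et al.\ fix a \emph{level} $f(x^\bullet)-\varepsilon$ and take the point farthest from $x_\star$ in a connected component of the superlevel set.
The radius $\rho(\varepsilon)$ is an output of this construction.
To show that the radii fill an interval, they must then follow the level hypersurface as $\varepsilon$ varies.

\paragraph{Our results.}
We exchange the objective and the constraint: we fix the \emph{radius} and maximize $f$ near $x^\bullet$ subject to $\|x-x_\star\|\ge\rho$.
Each radius is now treated separately, so there is nothing to follow.
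The constraint surface is a round sphere, so there is no regularity to establish.
At the constrained maximizer $x_h$, the vector $x_h^+-x_\star$ must vanish, since otherwise it would be a feasible ascent direction.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{0pt}
\item We prove the main existence theorem of \citet{park2025} in full, from first principles and with no auxiliary lemmas (Theorem~\ref{thm:main}).
\item The same proof allows $x_\star$ to be a local minimizer, without the locally Lipschitz gradient assumed in their Corollary~A.7.
\item We prove their Theorem~2.4, on bounded local maximizer sets, for $C^1$ losses instead of real-analytic ones, and without the {\L}ojasiewicz inequality (Theorem~\ref{thm:set}).
\end{itemize}

\subsection{Related work}

\paragraph{Nonstationary limits of SAM.}
\citet[Theorem~3.5]{si2023} gave a one-dimensional sinusoidal loss on which SAM with a constant radius converges to nonstationary points.
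\citet{adly2026} determine the worst-case stationarity floor for a family of perturbation rules.
The notion of a hallucinated minimizer and the existence theorems are due to \citet{park2025}, and theirs are the only earlier proofs we know.
We keep their geometric idea, which is to obtain $x_h^+=x_\star$ at a point where a level set of $f$ touches a sphere centered at $x_\star$.

\paragraph{Spherical maxima and optimality conditions.}
Our tools are classical.
Maximizing over a sphere is a standard way to solve $\nabla f(x)=\mu x$ with $\|x\|$ prescribed; see \citet{schechter1990} and \citet{ricceri2013}.
The latter also relates spherical maxima to extrema of a quadratic perturbation of the function.
We use such a perturbation, familiar from the weak maximum principle, for Theorem~\ref{thm:set}.
Step~2 of our main proof is the one-constraint case of the feasible-direction argument behind the optimality conditions of \citet{john1948} and \citet{kuhn1951}, written out directly.
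No result from these papers is assumed.

\paragraph{Differences from prior work: fixed radius vs.\ fixed level.}
The proof of the main theorem in \citet[Appendix~A.1]{park2025} applies Lagrange multipliers on a regular level hypersurface and rests on four lemmas.
Two of them (A.2 and A.3) confine the superlevel component and identify its boundary; we replace these by one comparison of function values.
The third (A.4) finds the sign of the multiplier; identity~\eqref{eq:bisect} below replaces both it and the multiplier theorem.
The fourth (A.5) shows that $\rho(\varepsilon)$ is strictly increasing and continuous, using the implicit function theorem, a finite cover, and continuity of maxima over varying compact sets.
That lemma has no counterpart here.

\subsection{Notation and terminology}

Throughout, $d\ge1$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
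The boundary of a set $K$ is $\partial K$, the distance from $x$ to a set $X$ is $d(x,X)$, and $\mathcal{N}_\delta(X):=\{x:d(x,X)\le\delta\}$.
The complement of the open ball of radius $\rho$ about the origin is
\[
E_\rho:=\{x\in\mathbb{R}^d:\|x\|\ge\rho\}.
\]

\section{Existence of hallucinated minimizers at a prescribed radius}\label{sec:exist}

This section treats isolated maximizers first and maximizer sets second.
All definitions are those of \citet{park2025}.

\begin{definition}[Hallucinated minimizers]
A \emph{hallucinated minimizer} at radius $\rho>0$ is a local minimizer $x$ of $f^{\mathrm{SAM}}$ with $\nabla f(x)\neq0$ and $\nabla f(x^+)=0$.
\end{definition}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth]
  \begin{scope}
    \clip (2.7,0) circle (1.2);
    \fill[gray!30] (-40:3) arc (-40:40:3) -- (4.5,2) -- (4.5,-2) -- cycle;
  \end{scope}
  \draw (2.7,0) circle (1.2);
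  \draw[thick] (-32:3) arc (-32:32:3);
  \draw[dashed] (0,0) -- (10:3);
  \draw[->,thick] (10:3) -- (10:2);
  \fill (0,0) circle (1.2pt) node[left] {$x_\star$};
  \fill (2.7,0) circle (1.2pt) node[below left] {$x^\bullet$};
  \fill (3.35,0) circle (1.2pt) node[below] {$y$};
  \fill (10:3) circle (1.2pt) node[right] {$x_h$};
  \node at (0.9,0.4) {$\rho$};
  \node at (3.9,-1) {$K$};
  \begin{scope}[xshift=6.5cm]
    \draw[thick] (-32:3) arc (-32:32:3);
    \draw[dashed] (0,0) -- (3,0) node[midway,below] {$\rho$};
    \draw[->] (3,0) -- (0.402,1.5) node[midway,above right] {$\rho u$};
    \draw[->] (0,0) -- (0.402,1.5) node[midway,left] {$v$};
    \draw[->,thick] (3,0) -- (3.402,1.5) node[midway,right] {$v$};
    \fill (0,0) circle (1.2pt) node[left] {$x_\star$};
    \fill (3,0) circle (1.2pt) node[below right] {$x_h$};
    \node[above] at (0.402,1.5) {$x_h^+$};
  \end{scope}
\end{tikzpicture}
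\caption{The two steps in the proof of Theorem~\ref{thm:main}.
Left: $x_h$ maximizes $f$ over the shaded set.
Right: if $x_h^+$ missed $x_\star$ by a vector $v\ne0$, a small step from $x_h$ along $v$ would increase both $f$ and the distance to $x_\star$.}
\label{fig:proof}
\end{figure}

\subsection{Short existence proof with isolated maximizers}

Call $x^\bullet$ an \emph{isolated local maximizer} if it has an open neighborhood $U$ in which every other point $x$ satisfies $f(x)<f(x^\bullet)$ and $\nabla f(x)\neq0$.
Since global minimizers are local minimizers, the next statement contains Theorem~2.2 of \citet{park2025}.

\begin{theorem}\label{thm:main}
Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be $C^1$, with a local minimizer $x_\star$ and an isolated local maximizer $x^\bullet$, and put $r:=\|x^\bullet-x_\star\|$.
There is $R>r$ such that, at every radius $\rho\in(r,R]$, there is a hallucinated minimizer $x_h$ with $x_h^+=x_\star$.
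\end{theorem}

\begin{proof}
Translate so that $x_\star=0$; see Figure~\ref{fig:proof}.

\emph{Step 1: choosing $x_h$.}
Let $K\subset U$ be a closed ball centered at $x^\bullet$.
Since $f(x^\bullet)>\max_{\partial K}f$, moving $x^\bullet$ slightly away from the origin gives a point $y\in K$ with $R:=\|y\|>r$ and $f(y)>\max_{\partial K}f$.
Fix $\rho\in(r,R]$, and let $x_h$ maximize $f$ over the compact set $K\cap E_\rho$, which contains $y$.
Then $x_h\notin\partial K$ because $f(x_h)\ge f(y)$, and $x_h\neq x^\bullet$ because $\|x_h\|>r$.
Hence
\begin{equation}\label{eq:key}
x_h\text{ is a local maximizer of }f|_{E_\rho},
\qquad\text{and}\qquad
\nabla f(x_h)\neq0.
\end{equation}

\emph{Step 2: showing that $x_h^+=x_\star$.}
By \eqref{eq:key}, $x_h$ cannot be interior to $E_\rho$, so $\|x_h\|=\rho$.
Thus $v:=x_h^+=x_h+\rho\,u(x_h)$ is a sum of two vectors of equal length, which gives
\begin{equation}\label{eq:bisect}
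\langle x_h,v\rangle=\langle\rho\,u(x_h),v\rangle=\tfrac12\|v\|^2.
\end{equation}
If $v\neq0$, then by \eqref{eq:bisect} both $\|x_h+tv\|^2$ and $f(x_h+tv)$ have positive derivative at $t=0$, contradicting \eqref{eq:key}.
So $x_h^+=0=x_\star$, and in particular $\nabla f(x_h^+)=0$.
Finally, $x\mapsto x^+$ is defined and continuous near $x_h$, so $f^{\mathrm{SAM}}(x)=f(x^+)\ge f(x_\star)=f^{\mathrm{SAM}}(x_h)$ for all $x$ close to $x_h$.
\end{proof}

\paragraph{Which radii are obtained.}
Step~1 works with any $y\in K$ such that $\|y-x_\star\|>r$ and $f(y)>\max_{\partial K}f$.
For the same ball $K$, each farthest point constructed by \citet{park2025} has these two properties.
The proof therefore recovers every radius that their construction produces.

\subsection{Existence with local maximizer sets, without analyticity}

Step~2 never refers to $x^\bullet$.
To handle maximizers that are not isolated, we only have to reach \eqref{eq:key} again.

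\begin{definition}[Local maximizer set]\label{def:set}
A \emph{local maximizer set} of $f$ is a nonempty connected set $X$ that equals $\argmax_{\mathcal{N}_\delta(X)}f$ for some $\delta>0$.
\end{definition}

\begin{theorem}\label{thm:set}
Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be $C^1$, with a local minimizer $x_\star$ and a bounded local maximizer set $X$.
There are $R>r\ge d(x_\star,X)$ such that, at every radius $\rho\in(r,R]$, there is a hallucinated minimizer $x_h$ with $x_h^+=x_\star$.
\end{theorem}

Appendix~\ref{app:set} contains the proof.
The case where $f$ is real-analytic and $x_\star$ is a global minimizer gives Theorem~2.4 of \citet{park2025}.

\paragraph{What replaces real-analyticity.}
Critical points outside $X$ may now accumulate at $X$, and the constrained maximizer could be one of them.
Park et al.\ exclude such accumulation with the {\L}ojasiewicz inequality.
We allow it, and choose radii at which it does no harm.
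An interior maximizer $z\neq x_\star$ of $f+\frac{\lambda}{2}\|\cdot-x_\star\|^2$, with $\lambda>0$, satisfies $\nabla f(z)=\lambda(x_\star-z)\neq0$, and we take the radii just above $\|z-x_\star\|$.

\section{Conclusion}

Once the radius is prescribed, the existence of hallucinated minimizers reduces to one maximization over a compact set and one inner-product identity.
Continuous differentiability is then enough for local minimizers and for bounded maximizer sets alike.
Our argument concerns existence only; for conditions under which these points attract the SAM iterates or form manifolds, see \citet[Section~3]{park2025}.

\appendix

\section{Omitted details for Section~\ref{sec:exist}}

\subsection{Proof of Theorem~\ref{thm:set}}\label{app:set}

\begin{proof}
Translate so that $x_\star=0$, and let $K:=\mathcal{N}_\delta(X)$ with $\delta$ as in Definition~\ref{def:set}.
Then $K$ is compact, and $X=\argmax_Kf$ is a compact subset of its interior.
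Let $x^\bullet$ be a point of $X$ of largest norm.
We have $x^\bullet\neq0$, since otherwise $X=\{0\}$ and the local minimizer $0$ would be a strict local maximizer.
As $f(x^\bullet)>\max_{\partial K}f$, we can choose $\lambda>0$ so small that
\[
F(x):=f(x)+\tfrac{\lambda}{2}\|x\|^2
\qquad\text{satisfies}\qquad
F(x^\bullet)>\max_{\partial K}F.
\]

Let $z$ be any maximizer of $F$ over $K$.
It is interior to $K$, and $\|z\|\ge\|x^\bullet\|>0$ because $F(z)\ge F(x^\bullet)$ while $f(z)\le f(x^\bullet)$.
Hence $\nabla f(z)=-\lambda z\neq0$.
So no maximizer of $F$ over $K$ lies in the nonempty compact set
\[
Z:=\partial K\cup\{x\in K:\nabla f(x)=0\}.
\]

Fix one maximizer $z$ and put $r:=\|z\|\ge\|x^\bullet\|\ge d(0,X)$.
Then $f(z)+\frac{\lambda}{2}r^2=F(z)>\max_ZF$.
Moving $z$ slightly away from the origin gives $y\in K$ with $R:=\|y\|>r$ and $f(y)+\frac{\lambda}{2}r^2>\max_ZF$.
For $\rho\in(r,R]$, let $x_h$ maximize $f$ over the compact set $K\cap E_\rho$, which contains $y$.
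Then
\[
F(x_h)\ge f(y)+\tfrac{\lambda}{2}r^2>\max_ZF,
\]
so $x_h\notin Z$.
This gives \eqref{eq:key}, and Step~2 of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
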